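\documentclass{iopart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title[Exact multifractality exponents in an ultrametric ensemble]
{Exact multifractality exponents $d_2$ and $d_3$ at the Anderson transition
of an ultrametric Floquet ensemble of class C}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a circular (Floquet) version of the ultrametric random matrix
ensemble in symmetry class C, with variances decaying as the power
$2-\epsilon$ of the distance. For every $0<\epsilon<2/3$ we prove that the
averaged inverse participation ratios at zero quasi-energy undergo a
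localization transition. Each value of the hopping strength is insulating,
metallic or critical, and all three cases occur. At every critical value
$d_2=1-\epsilon/2$ and $d_3=1-3\epsilon/4$, and the density of states vanishes
with exponent $\epsilon/(2-\epsilon)$. These values do not depend on the
branching number or on bounded level-dependent modulations of the variances.
The proof is non-perturbative. We do not prove that the critical value is
unique.
\end{abstract}

\maketitle

\section{Introduction}

At an Anderson transition the wave-functions are expected to be multifractal
\cite{EM08}. In a system of $L$ sites their averaged moments, the inverse
participation ratios, should scale as
\be
I_q=\sum_x\E|\psi(x)|^{2q}\propto L^{-d_q(q-1)},
\ee
with a dimension $d_q$ that varies with $q$. In this normalization a metal has
$d_q=1$ and an insulator has $d_q=0$. The anomalous dimensions are
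$\Delta_q=(d_q-1)(q-1)$.

Most analytical information about $\Delta_q$ is perturbative. In $2+\epsilon$
dimensions the transition is an isolated point, and Wegner's expansion
\cite{W87} starts with a multiple of $q(1-q)$. The power-law banded
\cite{MFDQS,ME00} and ultrametric \cite{FOR09} ensembles, whose variances decay
as the inverse square of the distance, have instead a line of critical points.
Rushkin, Ossipov and Fyodorov \cite{ROF} expanded $\Delta_q$ along this line.
They found that the first term has Wegner's form in both ensembles, and that
later terms distinguish between them. Rigorous work on these ensembles includes
localization and delocalization away from the critical decay \cite{vSW} and
lower bounds on the localization length \cite{FYY}.

Their comparison suggests a further question. Can a long-ranged ensemble have a
transition of Wegner's type, driven by the hopping strength? If so, can its
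exponents be found without an expansion, and are any of them universal beyond
the leading order?

We answer these questions for $q=2,3$ in class C \cite{AZ}. This class is a
natural candidate because quantum interference suppresses its density of states
at zero energy. A slower decay of the variances can then compete with this
suppression.

Fix an integer $p\ge2$, an exponent $\sigma=1-\epsilon$, and a sequence
$(\lambda_k)$ with $0<\inf\lambda_k\le\sup\lambda_k<\infty$. The sites are
$1,\dots,L$ with $L=p^n$. For each $k$ they are divided into consecutive
{\it $k$-blocks} of $N_k=p^k$ sites. For $x\ne y$, let $k(x,y)$ be the level of
the smallest block containing both. Given a hopping strength $J>0$, put
\be\label{profile}
T_k=J\lambda_kp^{-\sigma k},\qquad A_{xy}=\sum_{k=k(x,y)}^n\frac{T_k}{N_k}.
\ee
Thus $A_{xy}$ decays as the power $2-\epsilon$ of the distance $p^{k(x,y)}$.
The decay considered in \cite{ROF} is $\epsilon=0$.

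Each site carries the space $\mathbb{C}^2$. We identify quaternions with real
multiples of $SU(2)$ matrices. Let $H$ be the Hermitian matrix whose blocks
$iH_{xy}$, $x<y$, are independent isotropic centred Gaussian quaternions of mean
square norm $A_{xy}$, and whose diagonal blocks vanish. The Floquet operator is
\be\label{U}
U=DV,\qquad V=\lim_{m\to\infty}e^{iH_1/\sqrt m}\cdots e^{iH_m/\sqrt m}.
\ee
Here the $H_i$ are independent copies of $H$ and the limit is in law, so $V$ is
a Brownian motion on the compact symplectic group at time one. The on-site
disorder $D$ is block-diagonal and independent of $V$, with independent
Haar-distributed $SU(2)$ blocks.

Let $e^{i\theta_\alpha}$ and $\psi_\alpha$ be the $2L$ eigenvalues and
normalized eigenvectors of $U$. Let $\rho(\theta)$ be the mean density of the
quasi-energies $\theta_\alpha\in(-\pi,\pi]$, normalized to total mass one. The
moments at zero quasi-energy are defined, at fixed $L$, by
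\be\label{Iq}
I_q=\lim_{\eta\to0}
\frac{\E\sum_{|\theta_\alpha|\le\eta}\sum_x|\psi_\alpha(x)|^{2q}}
{\E\#\{\alpha:|\theta_\alpha|\le\eta\}}.
\ee
We write $c,C$ for positive constants, and $\asymp$ for equality up to such
constants. They may depend on $p,\sigma,(\lambda_k)$ and $J$, but never on $L$,
$\theta$ or the level $k$.

\begin{theorem}\label{main}
Let $1/3<\sigma<1$. The half-line $J>0$ is the disjoint union of an open set
$\mathcal I$ containing all small $J$, an open set $\mathcal M$ containing all
large $J$, and a non-empty compact set $\mathcal C$, with the following
properties.

(i) If $J\in\mathcal I$, then $I_2\asymp I_3\asymp1$, and
$\rho(\theta)\asymp\theta^2$ for $|\theta|\le c$.

(ii) If $J\in\mathcal M$, then $I_2\asymp L^{-1}$ and $I_3\asymp L^{-2}$.

(iii) If $J\in\mathcal C$, then
\be\label{critical}
I_2\asymp L^{-(1+\sigma)/2},\qquad I_3\asymp L^{-(1+3\sigma)/2},
\ee
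and $\rho(\theta)\asymp|\theta|^{(1-\sigma)/(1+\sigma)}$ for
$CL^{-(1+\sigma)/2}\le|\theta|\le c$.
\end{theorem}

In particular $0<d_3<d_2<1$ at criticality, and
\be\label{Delta}
\Delta_q=\frac{\epsilon}{4}\,q(1-q),\qquad q=2,3,\qquad 0<\epsilon<\frac23,
\ee
with no higher order corrections.

Two lines of earlier work are closest to ours. Gruzberg, Ludwig and Read
\cite{GLR} expressed certain averages in a planar class C network through
percolation hulls, and this mapping was extended to general networks in
\cite{BCC,Cardy}. Mirlin, Evers and Mildenberger \cite{MEM} discovered that it
reaches the moments $q=2,3$. Using scaling arguments and planar percolation
exponents, they obtained $\Delta_2$ and $\Delta_3$ for the spin quantum Hall
transition. Section \ref{s-red} adapts these ideas to (\ref{U}) and gives exact
finite-volume identities. The classical model that appears is the interchange
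process \cite{Toth}, whose phase with long cycles has been studied in
\cite{Schramm,ES,PD}.

The second line is Hutchcroft's solution of critical hierarchical percolation
\cite{Hut}. We find for the critical cycles the same exponents, in the same range
$\sigma>1/3$, as he found for clusters. We also borrow his principle that an
excess at one scale forces supercriticality. His proofs use monotonicity and
correlation inequalities, which are not available here because cycles split as
well as merge. Sections \ref{s-met}--\ref{s-crit} replace these tools by an
analysis along the characteristics of a stochastic Burgers equation.
Characteristics were applied to resolvents of ultrametric matrices in
\cite{vSW}.

\section{Exact reduction for an arbitrary variance profile}\label{s-red}

In this section $A_{xy}=A_{yx}>0$ are arbitrary. In the interchange process each
pair $\{x,y\}$ is transposed at rate $A_{xy}$, independently of the others. Let
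$\Pi$ be the resulting permutation at time one, and let $\ell$ be the length of
its cycle through a uniformly chosen site.

\begin{proposition}\label{reduction}
For the ensemble (\ref{U}),
\be\label{identities}
\rho(\theta)=\frac1\pi\,\E\sin^2(\ell\theta),\qquad
I_2=\frac{\E\ell}{\E\ell^2},\qquad I_3=\frac1{\E\ell^2}.
\ee
\end{proposition}

\noindent{\it Proof for the density of states.}
The Brownian motion $V$ has generator
\[
\mathcal L=\frac18\sum_{x<y}A_{xy}\sum_{a=0}^3(X^a_{xy})^2.
\]
Here $X^a_{xy}$ has the blocks $e_a$ at $(x,y)$ and $-\bar e_a$ at $(y,x)$,
where $e_0=1,e_1,e_2,e_3$ are the quaternion units. These elements generate the
Lie algebra. By H\"ormander's theorem $U$ has a density, so its spectrum is
almost surely simple.

Let $\Gamma$ be the action of the group, by linear substitution, on polynomials
in commuting variables $\phi_{x1},\phi_{x2}$ and anticommuting variables
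$\xi_{x1},\xi_{x2}$. Let $\Gamma_{ij}$ be its finite-dimensional part of degree
$i$ in $\xi$ and $j$ in $\phi$. For $|z|<1$,
\be\label{ratio}
\frac{\det(1-z'U)}{\det(1-zU)}=\sum_{i,j}(-z')^iz^j\,\mathrm{tr}\,\Gamma_{ij}(U).
\ee
The average $P=\E\Gamma(D)$ projects onto the polynomials invariant under
$SU(2)$ at every site. Polynomials of degree $j$ in $\phi_x$ have spin $j/2$, so
the invariants at one site are spanned by
\[
1,\qquad \chi_x=\xi_{x1}\xi_{x2},\qquad
\zeta_x=\xi_{x1}\phi_{x2}-\xi_{x2}\phi_{x1}.
\]

For two sites put $\chi_\pm=\chi_x\pm\chi_y$ and $\zeta_\pm=\zeta_x\pm\zeta_y$.
The nine-dimensional space of invariants has the basis
\[
1,\ \chi_+,\ \zeta_+,\ \chi_+^2,\ \chi_+\zeta_+;\qquad
\chi_-,\ \zeta_-,\ \chi_+\zeta_-,\ \zeta_+\zeta_-.
\]
The first five elements are even under the transposition $S_{xy}$, and the last
four are odd. The rotation $R=\exp(\gamma X^0_{xy})$ fixes $\chi_+$ and
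$\zeta_+$. Followed by $P$, it multiplies $\chi_-$ and $\zeta_-$ by
$\cos2\gamma$. Therefore
\[
P\Gamma(R)P=\bigl(\cos^2\gamma+\sin^2\gamma\,\Gamma(S_{xy})\bigr)P.
\]
The same holds for each $X^a_{xy}$, since it is conjugate to $X^0_{xy}$ by a
block-diagonal group element. Such conjugations preserve $\mathcal L$, so
$\Gamma(\mathcal L)$ commutes with $P$. Differentiating twice in $\gamma$ gives
\[
\Gamma(\mathcal L)P=\sum_{x<y}A_{xy}\bigl(\Gamma(S_{xy})-1\bigr)P,
\]
and hence $\E\Gamma(U)=\E\Gamma(D\Pi)$.

Differentiating (\ref{ratio}) in $z'$ at $z'=z$ now shows that $U$ and $D\Pi$
have the same mean spectral measure. On a cycle of length $\ell$, the
eigenvalues of $D\Pi$ are the $\ell$th roots of the eigenvalues of a Haar
$SU(2)$ matrix. Their mean density is $(2\ell/\pi)\sin^2(\ell\theta)$, which
proves the first identity.

\medskip
\noindent{\it Proof for the moments.}
Choose $x$ uniformly and put $w_\alpha=|\psi_\alpha(x)|^2$. We may realize $U$
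by multiplying the block row $x$ of a copy $U'$ of the ensemble by an
independent Haar matrix $d\in SU(2)$. Decomposing paths at their returns to $x$
gives
\be\label{return}
\sum_\alpha\frac{\psi_\alpha(x)\psi_\alpha(x)^*}{1-ze^{i\theta_\alpha}}
=[(1-zU)^{-1}]_{xx}=(1-df(z))^{-1}.
\ee
Here $f(z)=\sum_{j\ge1}z^j[U'(QU')^{j-1}]_{xx}$, and $Q$ projects onto the sites
other than $x$.

The function $f$ is rational, vanishes at $0$, and is quaternion-valued for real
$z$. The Hermitian part of $(1+df)(1-df)^{-1}$ is non-negative in the unit disc
and vanishes on the circle away from its poles. So $f$ is a contraction in the
disc, and is analytic and unitary on the circle. Put $g=f(1)^{-1}f$. Then $g'(1)$
is a Hermitian quaternion, hence a real number $W$, and $W\ge1$ by Schwarz's
lemma.

For $0<r<1$, (\ref{return}) gives
\[
u:=\frac12\sum_\alpha w_\alpha\frac{1-r^2}{|1-re^{i\theta_\alpha}|^2}
=\frac{1-|f(r)|^2}{|\bar d-f(r)|^2}.
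\]
The quaternion $\bar d$ is uniform on the sphere $S^3$. Averaging over it,
\be\label{u}
\mathbb{E}_d\,u=\mathbb{E}_d\,u^2=1-|f(r)|^2,\qquad \mathbb{E}_d\,u^3=1.
\ee
These identities express, respectively, Newton's theorem in $\mathbb{R}^4$, the
normalization of the Poisson kernel, and the fact that $u^3$ is the Jacobian of
a M\"obius map of $S^3$. The formula for $\rho$ therefore yields
$\E(1-|f(r)|^2)=\E(1-r^{2\ell})$.

Julia's lemma for the entry $g_{11}$ states that
\[
\frac{|1-g_{11}(r)|^2}{1-|g_{11}(r)|^2}\le W\,\frac{1-r}{1+r}.
\]
Since $|g_{11}(r)|\le|f(r)|$, it follows that
\be\label{julia}
\frac{1-|f(r)|^2}{1-r}\le4W.
\ee
The left side tends to $2W$ as $r\to1$. Fatou's lemma gives $\E W<\infty$, and
dominated convergence then gives $\E W=\E\ell$.

Now fix $U'$. The Haar matrix $h=df(1)$ has eigenvalues $e^{\pm i\varphi}$, where
$\varphi\in[0,\pi]$ has density $(2/\pi)\sin^2\varphi$. A pole of (\ref{return})
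at $z=e^{-i\theta}$ with $|\theta|\le\eta$ requires $\varphi\le W\eta+O(\eta^2)$.
Put $\varphi=\eta a$ and $\theta=\eta\theta'$. In an eigenbasis of $h$,
\[
\frac{1-hg(e^{-i\theta})}{i\eta}\to\mathrm{diag}(W\theta'-a,\ W\theta'+a)
\]
as $\eta\to0$, locally uniformly in complex $\theta'$. Let $0<a<W$. By
Rouch\'e's theorem, for small $\eta$ exactly two quasi-energies in $[-\eta,\eta]$
have $w_\alpha>0$. Taking residues shows that both weights tend to $1/W$. As
$\sum_\alpha w_\alpha^q\le2$, we obtain
\be\label{rice}
\eta^{-3}\,\mathbb{E}_d\sum_{|\theta_\alpha|\le\eta}w_\alpha^q
\to\frac4{3\pi}W^{3-q}.
\ee

For $r=1-\eta$ we have $\sum_{|\theta_\alpha|\le\eta}w_\alpha\le4\eta u$. By
(\ref{u}) and (\ref{julia}), the left side of (\ref{rice}) is thus at most $64W$
for $q=2,3$, and we may average over $U'$ and $x$. The denominator of (\ref{Iq})
is asymptotic to $\frac4{3\pi}L\eta^3\,\E\ell^2$. Hence
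$I_q=\E W^{3-q}/\E\ell^2$ for $q=2,3$.
\epf

\section{Ultrametric model: the metallic phase}\label{s-met}

We return to the profile (\ref{profile}), with $0<\sigma<1$. The sum of all
transpositions in a block commutes with every permutation of that block. The
levels may therefore be applied one after another without changing the law of
$\Pi$.

Put $t_0=0$ and $t_k=T_1+\dots+T_k$. During the time interval $(t_{k-1},t_k]$,
transpose each pair inside each $k$-block at rate $1/N_k$. We run this process
on all positive integers. At time $t_k$ the $k$-blocks are independent copies of
the system of size $N_k$. Define
\be
\tau_k=t_\infty-t_k\asymp N_k^{-\sigma},\qquad
\omega_k=(\tau_k/N_k)^{1/2}\asymp N_k^{-(1+\sigma)/2}.
\ee
Note that $T_k\asymp\tau_k$, and that ratios of the times $T_i,\tau_k$ do not
depend on $J$.

For a block of $N$ sites with cycle lengths $\ell_i$ at time $t$, put
\[
m_t(s)=\frac1N\sum_i\ell_i(1-e^{-s\ell_i}),\qquad s\ge0.
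\]
This function is increasing and concave, so $0\le m'\le m/s$, where the prime
denotes $\partial_s$. At time $t_{k-1}$ the function of a $k$-block is the
average of those of its $p$ sub-blocks.

During $(t_{k-1},t_k]$, with $N=N_k$, two cycles of lengths $i$ and $j$ merge at
rate $ij/N$. This increases $Nm$ by
\[
ie^{-si}(1-e^{-sj})+je^{-sj}(1-e^{-si})\le1/s.
\]
A cycle of length $\ell$ splits into $(j,\ell-j)$ at rate $\ell/(2N)$ for each
$0<j<\ell$, with the opposite change in $Nm$. The drifts of $m$ due to upward
and downward jumps are thus $G_+$ and $-G_-$, where
\begin{eqnarray*}
G_+=mm'-N^{-2}\sum_i\ell_i^3e^{-s\ell_i}(1-e^{-s\ell_i}),\\
G_-=N^{-2}\sum_i\ell_i\sum_{0<j<\ell_i}je^{-sj}(1-e^{-s(\ell_i-j)}).
\end{eqnarray*}
Using $\ell^2e^{-s\ell}\le s^{-2}$ and $\sum_jje^{-sj}\le s^{-2}$, we find
\be\label{drift}
mm'-\frac m{Ns^2}\le G_+\le mm',\qquad 0\le G_-\le\frac m{Ns^2}.
\ee

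Let $M(t,s)=\E m_t(s)$. It is continuous in $t$, and
$M(t_n,s)=\E(1-e^{-s\ell})$. Since $mm'\ge s(m')^2$, Jensen's inequality and
(\ref{drift}) give the closed inequality
\[
\partial_tM\ge s(\partial_sM)^2-\frac{2M}{N(t)s^2},
\]
where $N(t)=N_k$ on $(t_{k-1},t_k]$. Along any smooth path $s(t)>0$ we have
$s(\partial_sM)^2+\dot s\,\partial_sM\ge-\dot s^2/(4s)$. Integration gives
\be\fl\label{path}
M(t'',s(t''))\ge M(t',s(t'))\exp\Bigl(-\int_{t'}^{t''}\frac{2\,dt}{Ns^2}\Bigr)
-\int_{t'}^{t''}\frac{\dot s^2}{4s}\,dt.
\ee

\begin{lemma}\label{metal}
There is a constant $K$, independent of $J$, such that if
\be\label{M}
\tau_kM(t_k,s)>Ks\quad\mbox{for some $k\ge0$ and some $s>\omega_k$},
\ee
then $\E\ell\ge cL$ for all $L=p^n$.
\end{lemma}

\pf Fix $1<\gamma<(1+\sigma)/(2\sigma)$. For $t\ge t_k$ take the path
$s(t)=sy^\gamma$, where $y=(t_\infty-t)/\tau_k$. We have
$N(t)\ge cN_ky^{-1/\sigma}$. The two integrals in (\ref{path}) are therefore at
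most
\[
\frac{C\omega_k^2}{s^2}\int_0^1y^{1/\sigma-2\gamma}dy\le C,\qquad
\frac{\gamma^2s}{4\tau_k}\int_0^1y^{\gamma-2}dy\le\frac{Cs}{\tau_k}.
\]
These constants do not depend on $J$. For large $K$, (\ref{M}) thus implies
$M(t,s(t))\ge\mu$ for some $\mu>0$ and all $t\in[t_k,t_\infty)$.

Let $n$ be large. Put $\delta=\mu/(2e)$, $s_0=4/(\delta L)$ and $s_1=s(t_{n-1})$.
Then $s_1\asymp L^{-\sigma\gamma}$, so $s_1>s_0$. Move from $s_1$ down to $s_0$
with speed
\[
|\dot s|=\delta\bigl[(s_0/s)^{1/2}+(s/s_1)^{1/2}\bigr],
\]
arriving at time $t_n$. This takes time at most $2s_1/\delta\le T_n$. Since $M$
increases with $s$, we have $M\ge\mu$ at the start of this path. The two
integrals in (\ref{path}) are at most $4/(\delta Ls_0)=1$ and $\delta$. Hence
$s_0\E\ell\ge M(t_n,s_0)\ge\mu/(2e)$.
\epf

Define $\mathcal M$ as the set of $J$ satisfying (\ref{M}). It is open, because
the law of a finite block is continuous in $J$. It contains all large $J$, as one
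sees by taking $k=0$ and $s=2\sqrt{\tau_0}$, for which $M(0,s)=1-e^{-s}$. On
$\mathcal M$ we have $\E\ell\asymp L$ and $\E\ell^2\asymp L^2$. Part (ii) of the
theorem follows from (\ref{identities}).

\section{Ultrametric model: the insulating phase}\label{s-ins}

Consider a rule that selects some of the cycles of a $k$-block at time $t_k$,
looking only at that block. Call their union the {\it core}, and let $a$ be its
size. Call the other cycles {\it light}. We say that the rule has bound $\Lambda$
if the squared lengths of the light cycles always sum to at most $\Lambda$.

\begin{lemma}\label{insulator}
Suppose that for some $k$ there is a rule with bound $\Lambda$ such that
\be\label{I}
\omega_k^2\,(\Lambda+\E a^2)<1.
\ee
Then $\E\ell^2\le C$ for all $L$.
\end{lemma}

\pf Apply the rule in every $k$-block. A {\it piece} is a light cycle or a
non-empty core. Link two pieces if a transposition between them occurs after
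$t_k$. Given the state at $t_k$, the links are independent. Pieces of sizes $i,j$
in blocks $B,B'$ are linked with probability at most $ij\,w_{BB'}$. Here
$w_{BB'}$ is the sum of $T_l/N_l$ over the levels $l>k$ at which $B$ and $B'$ lie
in a common block, so that
\be\label{rowsum}
\sum_{B'}w_{BB'}=\tau_k/N_k=\omega_k^2.
\ee
Every later cycle lies in one cluster of linked pieces. Thus $\ell\le N_kZ$,
where $Z$ is the number of pieces in the cluster of the chosen site.

We use a tree-graph bound, as in \cite{AN}. The quantity $Z^2$ is at most the
number of trees of links made of three ordered paths, possibly of length zero,
which share only their starting piece. The first path is required to end at the
piece of the chosen site. Fix the three lengths and let $j$ be their sum. In the
probability of such a tree, each piece contributes its size raised to its degree.
This is at most the squared size, apart from one additional factor $N_k$ at the
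centre.

Suppose $r$ vertices of the tree lie in the same block. They are distinct pieces,
so at most one of them is the core. The product of their squared sizes, summed
over the choices of pieces, has mean at most
\[
\Lambda^r+r\Lambda^{r-1}\E a^2\le(\Lambda+\E a^2)^r.
\]
Different blocks are independent. Summing over blocks with (\ref{rowsum}) bounds
the mean number of trees by $N_k\omega_k^{2j}(\Lambda+\E a^2)^{j+1}$. By
(\ref{I}), the sum over the three lengths converges.
\epf

Define $\mathcal I$ as the set of $J$ satisfying the hypothesis of Lemma
\ref{insulator}. It is open, since the rule and $\Lambda$ can be kept fixed while
$J$ varies. It contains all small $J$: take $k=0$, $\Lambda=1$ and empty cores.
Part (i) of the theorem follows from (\ref{identities}). For the lower bound on
$\rho$, use that $\ell\le2\E\ell\le C$ with probability at least $1/2$.

The sets $\mathcal I$ and $\mathcal M$ are disjoint, because the conclusions of
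the two lemmas are incompatible. Their complement $\mathcal C$ in $(0,\infty)$ is
therefore compact and, by connectedness, non-empty.

\section{Exponents at criticality}\label{s-crit}

The failure of (\ref{M}) bounds only the mean of $m$. To use the failure of
(\ref{I}) we need higher moments, and we need to know that short cycles
contribute little. Both will follow from a bound on the Legendre transform
\be
b_k(y)=\sup_{s\ge0}\bigl[(\tau_k+y)\,m_{t_k}(s)-s\bigr],\qquad y\ge0,
\ee
of a $k$-block. It increases with $y$ and satisfies $0\le b_k(y)\le\tau_k+y$. We
choose it because the corresponding quantity is conserved along the
characteristics of $\partial_tm=mm'$, and is convex under the averaging of
sub-blocks.

Fix $r\ge4$ with $1-1/r>(1+\sigma)/2$, and write $\|X\|_r=(\E|X|^r)^{1/r}$.

\begin{proposition}\label{apriori}
If $1/3<\sigma<1$ and $J\notin\mathcal M$, then
$\|b_k(15\tau_k)\|_r\le C\omega_k$ for all $k$.
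\end{proposition}

We prove this through three lemmas. The first controls $m$ along a single
characteristic.

\begin{lemma}\label{crossing}
Let $k\ge1$, $R\ge1$, $s\ge\omega_k$ and $0<g\le v\le Rs/\tau_k$. For a $k$-block
put
\[
X(t)=m_t\bigl(s+v(t_k-t)\bigr)-v,\qquad t_{k-1}\le t\le t_k.
\]
Condition on any state at time $t_{k-1}$ with $|X(t_{k-1})|\ge g$. Then $X$
reaches or crosses zero with probability at most
$C_R\exp(-c_R\tau_kg/\omega_k)$.
\end{lemma}

\pf Drop the index $k$ and put $\nu=\omega/\tau=1/(N\omega)$. We may assume
$g>\nu$. The jumps of $X$ are at most $1/(Ns)\le\nu$. By (\ref{drift}), its drift
is $Xm'$ up to an error of at most $2m/(Ns^2)$.

Let $Y$ be the martingale part of $X$, restricted to the times at which
$|X(t-)|\le g$. At such times $m\le2Rs/\tau$. The drift error integrated over
them is thus at most $C_R\nu$. Bounding each squared jump by $1/(Ns)$ times its
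size and using (\ref{drift}), we find that the predictable quadratic variation of
$Y$ is at most
\[
\frac{T_k}{Ns}\Bigl(\frac{4R^2s}{\tau^2}+\frac{2R}{\tau Ns}\Bigr)\le C_R\nu^2.
\]

Suppose $X$ reaches or crosses zero. Consider the interval from the last
preceding time with $|X|\ge g$ to the first crossing. On it the term $Xm'$ pushes
$X$ away from zero, because $m'\ge0$. Hence $Y$ changes by at least $g-C_R\nu$ on
this interval.

Finally, a martingale started at zero, with jumps at most $\nu$ and predictable
quadratic variation at most $\mathcal V$, satisfies
$\PP(\sup|Y|\ge y)\le2\exp(-y^2/(2\mathcal V+2\nu y))$ \cite{vdG}. This proves
the claim.
\epf

Angular brackets will denote the arithmetic average over the sub-blocks of the
indicated level.

\begin{lemma}\label{transport}
For fixed $j\ge1$ and $x\ge1$,
\be\label{iterated}
b_{k+j}(x\tau_{k+j})\le2\,\langle b_k(2x\tau_{k+j})\rangle+\omega_k\Xi,
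\qquad\|\Xi\|_r\le C_{j,x}.
\ee
\end{lemma}

\pf We first treat one level. Let $0<\delta<1$ and $0\le y\le\tau_k/\delta$, and
put $b=\langle b_{k-1}(y+\delta\tau_k)\rangle$. The function of the $k$-block
satisfies, for all $s$,
\[
m_{t_{k-1}}(s)\le\frac{s+b}{\tau_{k-1}+y+\delta\tau_k}.
\]
For $i\ge1$ put $s_i=\delta b+i\omega_k$ and $v_i=(s_i+b)/(\tau_k+y)$. Then
$s_i+v_iT_k+b=v_i(\tau_{k-1}+y)$. Consequently
\[
m_{t_{k-1}}(s_i+v_iT_k)\le(1-c\delta^2)v_i,\qquad
\frac{\delta s_i}{2\tau_k}\le v_i\le\frac{2s_i}{\delta\tau_k}.
\]
By Lemma \ref{crossing}, the event $m_{t_k}(s_i)\ge v_i$ has conditional
probability at most $C_\delta e^{-c_\delta i}$.

Let $\Xi'$ be the least positive integer such that $m_{t_k}(s_i)<v_i$ for all
$i\ge\Xi'$. Then $\|\Xi'\|_r\le C_\delta$. Given $s\ge0$, bound $m_{t_k}(s)$ by
its value at the first $s_i\ge s$ with $i\ge\Xi'$. This gives
\[
b_k(y)\le(1+\delta)\langle b_{k-1}(y+\delta\tau_k)\rangle+\omega_k\Xi'.
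\]
Iterate this inequality over $j$ levels. To obtain (\ref{iterated}), choose
$\delta$ independent of $k$ with $(1+\delta)^j\le2$,
$j\delta\tau_k\le\tau_{k+j}$ and $2x\delta\le1$.
\epf

The next lemma is the only place in the proof of Proposition \ref{apriori} where
$J\notin\mathcal M$ is used.

\begin{lemma}\label{nogiant}
Let $J\notin\mathcal M$. For every $\eta\in(0,1)$,
\[
\E b_k(0)\le\eta\,\|b_k(\tau_k)\|_r+C_\eta\omega_k.
\]
\end{lemma}

\pf Put $S=\|b_k(\tau_k)\|_r$ and suppose that $\E b_k(0)>\eta S$. Since
$\E b_k(0)\le S$, it suffices to prove $S\le C_\eta\omega_k$.

The Paley--Zygmund inequality gives $\PP(b_k(0)>\eta S/2)\ge\eta^2/4$.
Chebyshev's inequality gives $\PP(b_k(\tau_k)>3S/\eta)\le\eta^2/9$. So with
probability at least $\eta^2/8$ there is an $s$ with
\[
s+\eta S/2\le\tau_km_{t_k}(s)\le(s+3S/\eta)/2,
\]
and in particular $s\le3S/\eta$. Round $s$ up to a multiple of $h=\eta S/4$. The
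number of possible values depends only on $\eta$. Hence some deterministic
$s_*\le4S/\eta$ satisfies
\be\label{good}
\PP\bigl(\tau_km_{t_k}(s_*)\ge s_*+h\bigr)\ge\pi_\eta>0.
\ee

Choose $j$, depending on $\eta$ but not on $k$, so that
$(s_*+h)\tau_{k+j}/\tau_k\le h/2$. For a number $\kappa\in(0,1)$ to be fixed
below, define
\[
v_i=\frac{s_*+h-ih/(2j)}{\tau_k},\qquad s_j=\kappa S,\qquad
s_{i-1}=s_i+v_iT_{k+i}.
\]
Then $s_0\ge v_j(\tau_k-\tau_{k+j})\ge s_*$. For $0\le i\le j$, call a
$(k+i)$-block good if $m_{t_{k+i}}(s_i)\ge v_i$. By (\ref{good}) and
independence, all the $k$-blocks in a given $(k+j)$-block are good with
probability at least $\pi_\eta^{p^j}$.

Suppose $\kappa S>\omega_k$. If all $p$ sub-blocks of a $(k+i)$-block are good,
Lemma \ref{crossing} applies with $g=h/(2j\tau_k)$ and $R=5/(\eta\kappa)$. The
block is then good, except with conditional probability at most
$C\exp(-cS/\omega_k)$, where $c,C$ depend on $\eta$ and $\kappa$. There are fewer
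than $p^j$ such blocks. If $S/\omega_k$ exceeds a constant depending on $\eta$
and $\kappa$, a union bound therefore gives
\[
\tau_{k+j}M(t_{k+j},\kappa S)\ge\frac12\pi_\eta^{p^j}\tau_{k+j}v_j\ge c_\eta S.
\]
Here $c_\eta$ does not depend on $\kappa$. For $\kappa<c_\eta/K$ this is
(\ref{M}), contrary to $J\notin\mathcal M$.
\epf

\noindent{\it Proof of Proposition \ref{apriori}.}
We first show that, in every configuration,
\be\label{convex}
b_k(\kappa\tau_k)\le3b_k(0)+4\kappa^2b_k(\tau_k),\qquad 0\le\kappa\le1/3.
\ee
We may assume $s_*=2b_k(\tau_k)>0$. The function $F(s)=\tau_km_{t_k}(s)/s$ is
convex and decreasing, because $(1-e^{-s\ell})/s=\int_0^\ell e^{-sy}dy$. The
definition of $b_k$ gives $F(s_*)\le3/4$ and $F(s/2)\le1+2b_k(0)/s$.

For $s\ge s_*$ we have $(1+\kappa)sF(s)-s\le0$. For $s<s_*$, convexity between
$s/2$ and $s_*$ gives $F(s)\le1+2b_k(0)/s-s/(8s_*)$. Hence
\[
(1+\kappa)sF(s)-s\le3b_k(0)+\kappa s-\frac{s^2}{8s_*}\le3b_k(0)+2\kappa^2s_*,
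\]
which proves (\ref{convex}).

Put $\beta_k=\|b_k(\tau_k)\|_r/\omega_k$. By Rosenthal's inequality \cite{Ros},
the average of $N$ independent copies of a variable $X\ge0$ has $r$-norm at most
$C_r(\E X+N^{-1+1/r}\|X\|_r)$. Apply this to (\ref{iterated}) with $x=1$ and $j$
large. Bound the mean by (\ref{convex}) with
$\kappa=2\tau_{k+j}/\tau_k\le Cp^{-\sigma j}$. Since
$\omega_k/\omega_{k+j}\le Cp^{(1+\sigma)j/2}$, the result is
\be\fl\label{recursion}
\beta_{k+j}\le Cp^{(1+\sigma)j/2}\Bigl[\frac{\E b_k(0)}{\omega_k}
+\bigl(p^{-2\sigma j}+p^{-(1-1/r)j}\bigr)\beta_k\Bigr]+C_j,
\ee
with $C$ independent of $j$.

The assumption $\sigma>1/3$ says exactly that $2\sigma>(1+\sigma)/2$. Together
with the choice of $r$, it allows us to fix $j$ so that the coefficient of
$\beta_k$ in (\ref{recursion}) is at most $1/4$. Lemma \ref{nogiant} with
sufficiently small $\eta$ then gives $\beta_{k+j}\le\beta_k/2+C$. Each $\beta_k$
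is finite, so the sequence is bounded.

Finally, use (\ref{iterated}) with $x=15$ and a fixed $j$ for which
$30\tau_{k+j}\le\tau_k$ for all $k$. The first $j$ levels are covered by
$b_k(15\tau_k)\le16\tau_k$.
\epf

\noindent{\it Proof of Theorem \ref{main}(iii): the moments.}
Let $J\in\mathcal C$. In a $k$-block put $s=b_k(15\tau_k)+\omega_k$. Then
$m_{t_k}(s)\le s/(8\tau_k)$, and $\|s\|_r\le C\omega_k$ by Proposition
\ref{apriori}. Let the core consist of the cycles longer than $1/s$. The
inequality $1-e^{-y}\ge\frac12\min(y,1)$ gives
\[
s\sum_{\mathrm{light}}\ell_i^2+a\le2N_km_{t_k}(s)\le\frac s{4\omega_k^2}.
\]
This rule therefore has bound $\Lambda=1/(4\omega_k^2)$, and
$\|\omega_ka\|_4\le C$.

Since $J\notin\mathcal I$, we also have $\E(\omega_ka)^2\ge3/4$. The
Cauchy--Schwarz inequality yields $\PP(a>0)\ge c$. On this event there is a cycle
longer than $1/s$. Applying Markov's inequality to $s$, we conclude that
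\be\label{long}
\PP\bigl(\max_i\ell_i\ge c/\omega_k\bigr)\ge c.
\ee
In the other direction, $\sum_i\ell_i^q\le(\Lambda+a^2)^{q/2}$ for $q=2,3$. Thus
$\E\sum_i\ell_i^q\asymp\omega_k^{-q}$ for these $q$. Taking $k=n$,
\[
\E\ell\asymp\frac1{L\omega_n^2},\qquad\E\ell^2\asymp\frac1{L\omega_n^3}.
\]
By (\ref{identities}), $I_2\asymp\omega_n$ and $I_3\asymp L\omega_n^3$. This is
(\ref{critical}).

\medskip
\noindent{\it Proof of Theorem \ref{main}(iii): the density of states.}
Let $k\le n$. By (\ref{long}), $M(t_k,\omega_k)\ge c/(N_k\omega_k)$. Inequality
(\ref{path}) along a constant path gives
$M(t_n,\omega_k)\ge e^{-2}M(t_k,\omega_k)$.

For an upper bound, use the pieces and links of Section \ref{s-ins} with the rule
just defined. Start from a uniformly chosen site of a $k$-block, and sum over
self-avoiding paths of light pieces. By (\ref{rowsum}), each step costs a factor
of at most $\Lambda\omega_k^2=1/4$. The mean number of sites reached through
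light pieces alone is therefore at most $2\Lambda/N_k$. The probability of
starting in or reaching a core is at most $2\E a/N_k$. Hence
\[
M(t_n,\omega_k)\le\frac{2\omega_k\Lambda+2\E a}{N_k}\le\frac C{N_k\omega_k}.
\]

Put $\mu=(1-\sigma)/(1+\sigma)$, so that $1/(N_k\omega_k)\asymp\omega_k^\mu$. By
monotonicity in $s$, we have proved
\[
\Phi(s):=\E\min(1,s\ell)\asymp M(t_n,s)\asymp s^\mu,\qquad
\omega_n\le s\le\omega_0.
\]
Let $\omega_n\le\theta\le\omega_0/R^2$, with $R$ a large constant. From
(\ref{identities}), $\rho(\theta)\le\Phi(\theta)\le C\theta^\mu$.

For the lower bound, start from $\Phi(R\theta)\ge cR^\mu\theta^\mu$. Lengths
$\ell>1/\theta$ contribute at most $\Phi(\theta)\le C\theta^\mu$ to it. Lengths
$\ell<1/(R^2\theta)$ contribute at most
$R^{-1}\Phi(R^2\theta)\le CR^{2\mu-1}\theta^\mu$. Since $0<\mu<1$, for large $R$
we obtain
\[
\PP(R^{-2}\le\ell\theta\le1)\ge c\theta^\mu.
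\]
On this event $\sin^2(\ell\theta)\ge c$, so $\rho(\theta)\ge c\theta^\mu$. As
$\rho$ is even, the theorem is proved.
\epf

\section*{Conclusion}

The ultrametric Floquet ensemble of class C has a localization transition at
zero quasi-energy for every $0<\epsilon<2/3$. Its critical wave-functions have
distinct dimensions $d_2$ and $d_3$. The corresponding anomalous dimensions
(\ref{Delta}) have the form of Wegner's leading term, and they are exact. They
are the same for every branching number and every admissible sequence
$(\lambda_k)$. Such changes act on all length scales, as does the change from the
power-law to the ultrametric ensemble which alters the higher order terms in
\cite{ROF}.

Several questions remain open. We have not shown that $\mathcal C$ is a single
point, although the exponents are the same at all of its points. The identities
(\ref{identities}) do not determine $d_q$ for other $q$, and model-specific
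corrections of the kind found in \cite{ROF} may appear there. For
$\epsilon\ge2/3$ the recursion (\ref{recursion}) no longer contracts; the analogy
with \cite{Hut} suggests mean-field exponents in that range. We have not treated
the static Hermitian ensemble. Finally, Proposition \ref{reduction} applies
equally to the power-law profile, where it reduces the calculation of $d_2$ and
$d_3$ to a question about the long-range interchange process on a line.

\end{document}
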